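# Input-Convex Neural Networks Need $\exp(\Omega(d^{1/3}))$ Neurons to Beat the Identity Map on Well-Conditioned Optimal Transport Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural optimal transport solvers and convex potential flows represent a transport map as the gradient of an input-convex neural network (ICNN). ICNNs are universal, but it has been unknown whether their sign constraints cost more than a polynomial factor on the functions these methods must learn. Existing lower bounds concern non-smooth functions, whereas transport between well-conditioned measures has a smooth, strongly convex potential whose gradient is only needed on average.

We show that the cost is superpolynomial even in this setting. For every $\kappa>1$ we construct log-concave measures $\nu$ on $\mathbb R^d$ with condition number at most $\kappa$, at Wasserstein distance $\Omega_\kappa(\sqrt d)$ from the standard Gaussian. Any ICNN whose gradient pushes the Gaussian halfway to $\nu$ has $\exp(\Omega_\kappa(d^{1/3}))$ neurons. The bound is unconditional and holds for all depths, all real weights and all convex activations. Without the sign constraints, one hidden layer of $d^3$ neurons attains exponentially small error. The proof builds a signed coupling of two Gaussians from a third-order differential operator that almost preserves positivity.

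**Keywords:** Input-Convex Neural Networks, Optimal Transport, Convex Potential Flows, Curse of Dimensionality, Extension Complexity, Log-Concave Measures.

## 1. Introduction

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$ and let $\nu\propto e^{-W}$ be a target measure. We study the problem

$$\text{find a convex }\psi:\mathbb R^d\to\mathbb R\quad\text{with}\quad(\nabla\psi)_\#\gamma\approx\nu. \tag{1.1}$$

By Brenier's theorem [3], an exact solution $\varphi$ exists, and $T=\nabla\varphi$ is the optimal transport map for the quadratic cost. The standard neural approach searches for $\psi$, or for its conjugate, among input-convex neural networks [1, 12, 14]. These networks are convex by construction, because their activations are convex and their hidden weights are nonnegative.

ICNNs approximate every Lipschitz convex function on a compact set [6], and their gradients generate a dense set of distributions [12]. Neither fact gives a useful bound on size. Statistical guarantees for ICNN estimators leave the approximation error as a separate term [7], and experiments have led several authors to question the convexity constraint [13, 19]. This raises a question about expressivity: *if a Brenier potential is smooth, strongly convex and well approximated by a small unconstrained network, does a small ICNN solve (1.1)?*

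### 1.1. Main Contributions

The answer is no. Theorem 3.3 exhibits a target for which both $\nabla^2W$ and $\nabla^2\varphi$ are uniformly as close to the identity matrix as we wish. For this target, every ICNN $\psi$ with $\exp(o(d^{1/3}))$ neurons satisfies

$$\|\nabla\psi-T\|_{L^2(\gamma)}\ \ge\ (1-o(1))\,\|\mathrm{id}-T\|_{L^2(\gamma)}\ =\ \Omega(\sqrt d).$$

Such a network is asymptotically no better than leaving every point where it is. A matching statement holds for the distribution it generates. Yet the potential is a cubic polynomial outside a set of exponentially small measure, and a shallow network with output weights of both signs represents that polynomial exactly (Proposition 4.4).

### 1.2. Secondary Contributions

The lower bound holds for every potential given by a convex program with few low-dimensional constraints, and for the conjugates of such potentials. It therefore covers multivariate activations, convex potential flows, and proximal or optimization layers (Section 4). It follows from a correlation inequality (Theorem 3.4), which also shows that these models are almost uncorrelated with matrix multiplication.

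### 1.3. Related Work

The closest result on networks is due to Hertrich and Loho [10]. They bound the size of a maxout ICNN from below by extension complexity, and deduce exponential bounds for support functions of polytopes, computed exactly or with a worst-case multiplicative guarantee. Further limitations of piecewise linear ICNNs appear in [2, 9, 11].

The closest average-case result is due to Fawzi [8]. A polytope that contains the $n\times n$ density matrices and has at most twice their Gaussian width has extension complexity $\exp(\Omega(n^{1/3}))$. Song and Parrilo [18] treat small semidefinite blocks, and Brown-Cohen and Raghavendra [4] treat random constraint satisfaction problems.

All these targets are non-smooth. A lower bound for such a function does not pass to its sum with a dominant quadratic, since a sign-constrained model cannot subtract the quadratic again. To our knowledge, no superpolynomial ICNN lower bound was known for an efficiently computable potential of bounded condition number, or for an efficiently computable transport map between log-concave measures.

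Several of our tools are classical. Lemma 6.4 is a form of the slack factorization of Yannakakis [21] and of Gouveia, Parrilo and Thomas [22]. Testing a factorization against a signed functional is the method of [5, 17]. The operator (6.1) is a multimode version of the trilinear Hamiltonian of quantum optics [20], and testing an evolution against its negative part is Stampacchia's truncation method. The stability estimate ending Section 6 follows [15]. The new step is the signed functional itself and the proof that it is almost positive (Proposition 6.3).

### 1.4. Organization of Paper

Section 2 defines the model class. Section 3 states the lower bounds, and Section 4 applies them to specific architectures. Section 5 concludes. The proofs for Section 3 are in Section 6.

## 2. Preliminaries

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle_\gamma$ for the norm and inner product of $L^2(\gamma)$, also for vector-valued functions. We set $f_-=\max\{-f,0\}$. The convex conjugate of $\psi$ is $\psi^*$, and $\mathcal W_2$ is the quadratic Wasserstein distance. The letters $c,C$ denote positive universal constants that may change from line to line.

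Throughout, $d=3n$ and points are written $\omega=(x,y,z)\in(\mathbb R^n)^3$. The ball $B=\{|\omega|^2\le2d\}$ satisfies $\gamma(B^c)\le e^{-d/8}$.

**Bregman Divergences.** A finite convex function $\psi$ is differentiable almost everywhere. At a point $\omega$ of differentiability, put

$$D_\psi(\omega,\omega')=\psi(\omega')-\psi(\omega)-\langle\nabla\psi(\omega),\omega'-\omega\rangle\ \ge0 .$$

### 2.1. Potentials with Small Lifts

**Definition 2.1 (Lift).** Let $r,m\ge1$. A proper lower semicontinuous convex function $\chi$ on $\mathbb R^d$ has an *$(r,m)$-lift* if

$$\chi(\xi)=\min\{\ell(\xi,u):\ u\in\mathbb R^N,\ L_i(\xi,u)\in Z_i\text{ for }i=1,\dots,r\}.$$

Here $N$ is arbitrary, $\ell$ and the $L_i$ are affine, and each $Z_i\subseteq\mathbb R^m$ is closed and convex. The minimum is required to be attained whenever it is finite. The class $\mathcal C(r,m)$ consists of the finite convex functions $\psi$ such that $\psi$ or $\psi^*$ has an $(r,m)$-lift.

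There is no restriction on the coefficients or on the shapes of the $Z_i$. An ICNN with $r$ scalar neurons belongs to $\mathcal C(r,2)$ by Lemma 4.1.

## 3. Main Guarantee

The hard potentials are built from a trilinear form $\Theta(x,y,z)=\sum_{i,j,k}\Theta_{ijk}x_iy_jz_k$.

**Assumption 3.1 (Flat Tensor).** For some $\eta>0$:

1. $\sum_{i,j}\Theta_{ijk}\Theta_{ijl}=\mathbf 1_{\{k=l\}}$ for all $k,l$;
2. $|\Theta(x,y,z)|\le\eta\,|x||y||z|$ for all $x,y,z\in\mathbb R^n$.

A matrix of Frobenius norm one has operator norm at least $n^{-1/2}$, so necessarily $\eta\ge n^{-1/2}$.

Write $q(\omega)=\Theta(x,y,z)$. This is a Hermite polynomial of degree three, with $\|q\|^2=n$ and $\|\nabla q\|^2=d$. Fix a smooth $\rho:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For $\delta>0$, define

$$\varphi(\omega)=\tfrac12|\omega|^2+\delta\,q(\omega)\,\rho(|\omega|^2/d),\qquad T=\nabla\varphi,\qquad\nu=T_\#\gamma. \tag{3.1}$$

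**Proposition 3.2 (A Well-Conditioned Transport Problem).** *For every $n$, some tensor satisfies Assumption 3.1 with $\eta=20/\sqrt n$. There is a universal $\delta_0>0$ such that the following hold for every such tensor and every $\delta\in(0,\delta_0]$.*

1. *The measure $\nu$ has a smooth density $e^{-W}$. At every point, the eigenvalues of $\nabla^2W$ and $\nabla^2\varphi$ lie in $[1-C\delta,1+C\delta]\subseteq[\frac12,\frac32]$. In particular, $T$ is the Brenier map from $\gamma$ to $\nu$.*
2. *We have $\|T-\mathrm{id}-\delta\nabla q\|\le C\delta\sqrt d\,e^{-d/32}$. Hence $\mathcal W_2(\gamma,\nu)=\|T-\mathrm{id}\|=\delta\sqrt d\,(1+O(e^{-d/32}))$.*

### 3.1. The Main Result: Small Convex Architectures Do Not Beat the Identity

**Theorem 3.3 (Transport Lower Bound).** *Let $T,\nu,\delta$ be as in Proposition 3.2, and put*

$$\theta=\Big(\frac{(m\log(rd))^3}{d}\Big)^{1/4}.$$

*Every $\psi\in\mathcal C(r,m)$ satisfies*

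$$\|\nabla\psi-T\|\ \ge\ (1-C\theta/\delta)\,\mathcal W_2(\gamma,\nu), \tag{3.2}$$

$$\mathcal W_2\big((\nabla\psi)_\#\gamma,\nu\big)\ \ge\ (1-C\delta-C\theta/\delta)\,\mathcal W_2(\gamma,\nu). \tag{3.3}$$

The theorem rests on the fact that gradients of small convex architectures are almost orthogonal to $\nabla q$.

**Theorem 3.4 (Correlation Bound).** *Under Assumption 3.1, every $\psi\in\mathcal C(r,m)$ with $\nabla\psi\in L^2(\gamma)$ satisfies*

$$|\langle\nabla\psi,\nabla q\rangle_\gamma|\ \le\ C\sqrt\eta\,\big(m\log(rd)\big)^{3/4}\,\|\nabla\psi\|\,\|\nabla q\|.$$

### 3.2. Discussion

**Why Does a Small Cubic Term Defeat an ICNN?** Convexity makes $D_\psi$ nonnegative, so its average under any coupling of $\gamma$ with itself is nonnegative. A small lift gives more: $D_\psi$ is a short sum of nonnegative kernels of low rank. Its average is then almost nonnegative even under a *signed* coupling, provided that coupling is almost nonnegative on products of nonnegative functions.

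We construct a signed coupling that adds noise of variance $O(h)$ and rotates $z$ towards $\nabla_zq$ by the angle $\pm\sqrt h$. The noise contributes $O(h)$ to the normalized average of $D_\psi$. The rotation contributes $\mp\sqrt h$ times the correlation. The correlation is therefore $O(\sqrt h)$, and flatness of $\Theta$ lets us take $h$ small.

**An Explicit Cubic.** Let $n=k^2$, view $x,y,z$ as $k\times k$ matrices, and take $q=\langle xy,z\rangle/\sqrt k$. Assumption 3.1 holds with $\eta=k^{-1/2}$. By Theorem 3.4, the gradient of any ICNN with $\exp(o(d^{1/6}))$ neurons has vanishing correlation with $\nabla q$.

**Scope.** The bounds are asymptotic, and the constants in the proof are large. They say nothing when $m\log(rd)\gtrsim d^{1/3}$, for example about programs with large semidefinite constraints. They also do not cover models whose convexity comes from a norm bound on an unconstrained perturbation.

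## 4. Applications

### 4.1. Input-convex networks and convex potential flows

An ICNN with $r$ neurons of arity $k$ computes

$$u_i=\sigma_i\Big(a_i(\xi)+\sum_{j<i}A_{ij}u_j\Big),\quad i=1,\dots,r,\qquad\chi(\xi)=a_0(\xi)+\sum_ic_iu_i.$$

The $a_i$ are affine, $A_{ij}\in[0,\infty)^k$ and $c_i\ge0$. Each $\sigma_i:\mathbb R^k\to\mathbb R$ is convex, and is nondecreasing in every argument unless all its $A_{ij}$ vanish. This permits any depth and any skip connections. It includes ReLU, softplus, maxout and learned activations. A convex quadratic term costs at most $d$ neurons.

**Lemma 4.1 (Networks Have Lifts).** *Such a network has an $(r,k+1)$-lift.*

*Proof.* As in [1], replace each defining equation by the inequality $u_i\ge\sigma_i(\cdots)$. This is membership of an affine image of $(\xi,u)$ in $\operatorname{epi}\sigma_i\subseteq\mathbb R^{k+1}$. By induction and monotonicity, every feasible $u$ dominates the true activations. Since $c_i\ge0$, the true activations minimize $a_0+\sum_ic_iu_i$. ∎

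**Corollary 4.2 (Size of ICNNs).** *Let $\nu$ be as in Proposition 3.2, with $\delta$ below a sufficiently small universal constant. Let $\psi$ be a finite convex function such that $\psi$ or $\psi^*$ is an ICNN with $r$ neurons of arity $k$. If $\mathcal W_2((\nabla\psi)_\#\gamma,\nu)\le\frac12\mathcal W_2(\gamma,\nu)$, then*

$$r\ \ge\ d^{-1}\exp\big(c\,\delta^{4/3}d^{1/3}/k\big).$$

*Proof.* Inequality (3.3) forces $\theta\ge c\delta$, with $m=k+1$. ∎

The conjugate case is that of convex potential flows [12], which generate samples by inverting the gradient of a strongly convex ICNN.

### 4.2. Proximal and optimization layers

**Example 4.3.** Let $G(p)=\sum_{i\le r}F_i(L_ip)$ be proper and strongly convex, where each $L_i$ is affine and each $F_i:\mathbb R^k\to(-\infty,\infty]$ is lower semicontinuous and convex. The layer

$$\omega\mapsto\operatorname*{argmin}_p\{G(p)-\langle\omega,p\rangle\}$$

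equals $\nabla G^*$. The epigraphs of the $F_i$ give $G$ an $(r,k+1)$-lift, so Theorem 3.3 applies even when the layer is solved exactly. Proximal maps of convex ridge regularizers and Euclidean projections onto polyhedra are special cases.

### 4.3. Removing the sign constraints

**Proposition 4.4 (A Small Unconstrained Potential).** *There is a network $\psi_0$ with one hidden layer, at most $d^3$ neurons and the convex nondecreasing activation $s\mapsto\max\{s,0\}^3$, such that $\psi_0=\varphi$ on $B$ and $\|\nabla\psi_0-T\|\le C\sqrt d\,e^{-d/32}$.*

*Proof.* Take $\psi_0=\frac12|\omega|^2+\delta q$. A cube costs two neurons, and

$$6s^2=(s+1)^3-(s-1)^3-2,\qquad24\,abc=\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'(a+\epsilon b+\epsilon'c)^3.$$

Thus $4d+8n^3\le d^3$ neurons suffice. The error bound is Proposition 3.2(2). ∎

This network fails to be an ICNN only because some of its output weights are negative.

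## 5. Conclusion

Enforcing convexity neuron by neuron can raise the size of a transport potential from $d^3$ to $\exp(\Omega(d^{1/3}))$. This happens for a Gaussian source, a log-concave target with condition number arbitrarily close to one, and constant relative accuracy. Depth, large weights and the choice of scalar activation do not help. We leave open whether the exponent $1/3$ can be raised to $1$.

## 6. Proofs of the Lower Bounds

### 6.1. A Skew Flow on Gaussian Space

Let $\partial_a^*=\omega_a-\partial_a$ be the adjoint of $\partial_a$ in $L^2(\gamma)$, and write $\nabla^*F=\sum_a\partial_a^*F_a$. Give weight one to the variables $x_i,y_j$ and weight two to the variables $z_k$. Then $L^2(\gamma)=\bigoplus_{j\ge0}\mathcal H_j$, where $\mathcal H_j$ is the finite-dimensional span of the product Hermite polynomials of weighted degree $j$.

Let $\mathcal N$ act as multiplication by $j$ on $\mathcal H_j$, and set $P_s=e^{-s\mathcal N}$. Mehler's formula reads

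$$P_sf(\omega)=\mathbb E_{\xi\sim\gamma}\,f\big(R_s\omega+(I-R_s^2)^{1/2}\xi\big),\qquad R_s=\operatorname{diag}(e^{-s}I_n,e^{-s}I_n,e^{-2s}I_n).$$

So $P_s$ is a self-adjoint Markov operator. It commutes with $\nabla^*\nabla$ and satisfies $\nabla P_s=R_sP_s\nabla$. Moreover,

$$\langle g,\mathcal Nf\rangle_\gamma=\langle\nabla_xg,\nabla_xf\rangle_\gamma+\langle\nabla_yg,\nabla_yf\rangle_\gamma+2\langle\nabla_zg,\nabla_zf\rangle_\gamma .$$

Put $\mathcal S=\bigcup_{s>0}P_sL^2(\gamma)$. The Hermite components of $f\in\mathcal S$ decay exponentially. Its Hermite series therefore still converges in $L^2(\gamma)$ after applying any product of the $\partial_a$ and $\partial_a^*$. Define

$$\mathcal D=\sum_{i,j,k}\Theta_{ijk}\big(\partial_{x_i}^*\partial_{y_j}^*\partial_{z_k}-\partial_{z_k}^*\partial_{x_i}\partial_{y_j}\big). \tag{6.1}$$

Each term exchanges one degree in $z$ with one degree in each of $x$ and $y$. Hence $\mathcal D$ maps each $\mathcal H_j$ into itself, and it is skew-adjoint there. It follows that $U_t=e^{t\mathcal D}$ is a group of isometries of $L^2(\gamma)$ that commutes with $P_s$.

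Let $w=\nabla_zq$, so that $w_k=\sum_{i,j}\Theta_{ijk}x_iy_j$. The operator $\mathcal D$ annihilates $1$, $x_i$ and $y_j$. Also $\mathcal Dz_k=w_k$, and $\mathcal Dw_k=-z_k$ by Assumption 3.1(1). Therefore

$$U_t1=1,\qquad U_tx=x,\qquad U_ty=y,\qquad U_tz=z\cos t+w\sin t. \tag{6.2}$$

**Lemma 6.1 (Production of Negativity).** *For $f\in\mathcal S$, put*

$$G(f)=\|\mathbf 1_{\{f<0\}}\nabla f\|,\qquad Q(f)=\|\mathbf 1_{\{f<0\}}\nabla^*\nabla f\|+\|\mathbf 1_{\{f<0\}}\nabla^2f\|.$$

*Then $|\langle f_-,\mathcal Df\rangle_\gamma|\le\eta\,G(f)\,Q(f)$.*

*Proof.* Let $\zeta$ be smooth and nonincreasing, with $\zeta=1$ on $(-\infty,-\varepsilon]$ and $\zeta=0$ on $[0,\infty)$. Put $\Phi(s)=\int_s^\infty\zeta$. Then $\Phi''=-\zeta'\ge0$ and $|\Phi(s)-s_-|\le\varepsilon$.

Suppose first that $f$ is a polynomial. Integration by parts gives

$$\begin{aligned}\langle\Phi(f),\mathcal Df\rangle_\gamma&=\sum_{i,j,k}\Theta_{ijk}\,\mathbb E\big[\partial_{x_i}\partial_{y_j}\Phi(f)\;\partial_{z_k}f-\partial_{z_k}\Phi(f)\;\partial_{x_i}\partial_{y_j}f\big]\\&=\mathbb E\big[\Phi''(f)\,\Theta(\nabla_xf,\nabla_yf,\nabla_zf)\big],\end{aligned}$$

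because the two terms containing $\Phi'(f)$ cancel. By Assumption 3.1(2), the absolute value is at most $\eta\,\mathbb E[\Phi''(f)|\nabla f|^3]$.

The map $v\mapsto|v|v$ is $C^1$, so we may integrate by parts again:

$$\mathbb E[\Phi''(f)|\nabla f|^3]=-\mathbb E\big\langle\nabla(\zeta(f)),|\nabla f|\nabla f\big\rangle=-\mathbb E\big[\zeta(f)\,\nabla^*(|\nabla f|\nabla f)\big].$$

Expanding the last divergence yields

$$|\langle\Phi(f),\mathcal Df\rangle_\gamma|\le\eta\,\mathbb E\big[\zeta(f)\,|\nabla f|\,(|\nabla^*\nabla f|+|\nabla^2f|)\big].$$

This inequality passes to $f\in\mathcal S$ along Hermite partial sums, since $\Phi$ is Lipschitz and $\zeta$ is bounded and continuous. Now use $\zeta(f)\le\mathbf 1_{\{f<0\}}$ and Cauchy–Schwarz, and let $\varepsilon\downarrow0$. ∎

### 6.2. The Smoothed Flow Almost Preserves Positivity

The next lemma shows that, on the set where a smoothed function is negative, its second derivatives are controlled by the negative part before smoothing.

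**Lemma 6.2 (Derivatives on the Negative Set).** *Let $K\ge1$, $s>0$ and $\Lambda=\sqrt{8K/s}$. For $b\in L^2(\gamma)$ and $f=P_{2s}b$,*

$$Q(f)^2\le52\,\Lambda^4\big(\|b_-\|^2+e^{-2K}\|b\|^2\big).$$

*Proof.* *A tail estimate.* Let $V=|A\xi|$, where $\xi\sim\gamma$ and $A$ is a matrix with $|A|\le1$. Jensen's inequality gives $\mathbb Ee^{V^2/4}\le\sqrt2$. With $L=4\sqrt K$, it follows that

$$\mathbb E(V-L)_+^2\le\int_0^\infty2v\sqrt2\,e^{-(L^2+v^2)/4}\,dv=4\sqrt2\,e^{-4K}\le e^{-2K}. \tag{6.3}$$

*One derivative.* We claim that for vector-valued $F\in L^2(\gamma)$,

$$|\nabla P_sF|\le\Lambda\,(P_s|F|+E),\qquad|P_s\nabla^*F|\le\Lambda\,(P_s|F|+E'), \tag{6.4}$$

where $E,E'\ge0$ have norm at most $e^{-K}\|F\|$. In the second inequality, $F$ takes values in $\mathbb R^d$.

Put $\omega'=R_s\omega+(I-R_s^2)^{1/2}\xi$ and $J=R_s(I-R_s^2)^{-1/2}$. Then $\|J\|_{\rm op}\le(2s)^{-1/2}$ and

$$\nabla P_sF(\omega)=\mathbb E_\xi[F(\omega')\otimes J\xi].$$

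Test this against a matrix of Frobenius norm one. The result is at most $(2s)^{-1/2}\mathbb E_\xi[|F(\omega')|V]$, for some $V$ as above. Split $V\le L+(V-L)_+$ and apply Cauchy–Schwarz and (6.3). This proves the first inequality with $E=e^{-K}(P_s|F|^2)^{1/2}$.

Now let $\omega\sim\gamma$. Since $P_s\nabla^*$ is the adjoint of $\nabla P_s$,

$$P_s\nabla^*F(\omega')=\mathbb E\big[\langle F(\omega),J\xi\rangle\,\big|\,\omega'\big].$$

We have $|\langle F(\omega),J\xi\rangle|=(2s)^{-1/2}|F(\omega)|V$, where $V$ satisfies (6.3) conditionally on $\omega$. By symmetry of $P_s$, also $\mathbb E[|F(\omega)|\mid\omega']=P_s|F|(\omega')$. The same splitting proves the second inequality with $E'=\mathbb E[|F(\omega)|(V-L)_+\mid\omega']$.

*Two derivatives.* Let $F=\nabla P_sb$. By (6.4), $|F|\le\Lambda(P_s|b|+E)$ with $\|E\|\le e^{-K}\|b\|$. In particular, $\|F\|\le2\Lambda\|b\|$. The commutation relations give

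$$\nabla^2f=\nabla P_s(R_sF),\qquad\nabla^*\nabla f=P_s\nabla^*F.$$

A second use of (6.4) bounds each of $|\nabla^2f|$ and $|\nabla^*\nabla f|$ by $\Lambda^2(P_{2s}|b|+E'')$, with a remainder satisfying $\|E''\|\le3e^{-K}\|b\|$.

On $\{f<0\}$ we have $P_{2s}|b|=f+2P_{2s}b_-\le2P_{2s}b_-$. Hence

$$Q(f)\le2\Lambda^2\big(2\|b_-\|+3e^{-K}\|b\|\big).$$

Squaring and using Cauchy–Schwarz finishes the proof. ∎

**Proposition 6.3 (Near Positivity).** *Let $K\ge1$ be an integer, let $h=400\,\eta K^{3/2}$, and put $M_\pm=U_{\pm\sqrt h}\,P_{2h}$. Every nonnegative $b\in L^2(\gamma)$ satisfies*

$$\|(M_\pm b)_-\|\le e^{-K/2}\|b\|.$$

*Proof.* Normalize $\|b\|=1$. For $j=0,\dots,K$ and $\tau\in[0,1]$, define

$$f_j(\tau)=U_{\pm\tau\sqrt h}\,P_{\tau h+jh/K}\,b,\qquad N_j(\tau)=\|f_j(\tau)_-\|^2 .$$

Then $\|f_j(\tau)\|\le1$, $N_j(0)=0$ and $f_K(1)=M_\pm b$. Since $U_t$ commutes with $P_s$, we also have $f_j=P_{h/K}f_{j-1}$.

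For $j\ge1$, the curve $f_j$ lies in $\mathcal S$ and is continuously differentiable in $L^2(\gamma)$, with $f_j'=\pm\sqrt h\,\mathcal Df_j-h\,\mathcal Nf_j$. From $\nabla f_-=-\mathbf 1_{\{f<0\}}\nabla f$ we get $\langle f_-,\mathcal Nf\rangle_\gamma\le-G(f)^2$. Lemma 6.1 now gives

$$N_j'=-2\langle(f_j)_-,f_j'\rangle_\gamma\le2\sqrt h\,\eta\,G(f_j)Q(f_j)-2h\,G(f_j)^2\le\tfrac12\eta^2Q(f_j)^2 .$$

Apply Lemma 6.2 to $f_{j-1}$ with $s=h/(2K)$, so that $\Lambda^2=16K^2/h$. We obtain

$$N_j'\le A\,(N_{j-1}+e^{-2K}),\qquad A=\frac{6656\,\eta^2K^4}{h^2}\le\frac K{24}.$$

Starting from $N_0\le1$, induction on $j$ yields

$$N_j(\tau)\le\frac{(A\tau)^j}{j!}+e^{-2K}(e^{A\tau}-1).$$

Therefore $N_K(1)\le(e/24)^K+e^{-47K/24}\le e^{-K}$. ∎

### 6.3. Testing a Bregman Divergence

A kernel $S(\omega,\omega')$ has *rank at most $k$* if it equals $\sum_{l\le k}\alpha_l(\omega)\beta_l(\omega')$ almost everywhere, with Lebesgue measurable factors.

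**Lemma 6.4 (Splitting the Divergence).** *If $\psi\in\mathcal C(r,m)$, then $D_\psi=\sum_{i=1}^rS_i$ almost everywhere, where each $S_i$ is nonnegative and has rank at most $m+1$.*

*Proof.* Let $\chi\in\{\psi,\psi^*\}$ have a lift with feasible set $\mathcal F$. Replace each $Z_i$ by the closure of $L_i(\mathcal F)$, which leaves $\mathcal F$ unchanged. Each $L_i$ then maps the relative interior of $\mathcal F$ into that of $Z_i$ [16, Theorem 6.6]. Under this condition, the normal cone of $\mathcal F$ at $v$ is the sum of the pullbacks of the normal cones of the $Z_i$ at $L_iv$ [16, Theorems 23.8 and 23.9].

Let $\omega$ be a point of differentiability of $\psi$. Put $(\xi,p)=(\omega,\nabla\psi(\omega))$ if $\chi=\psi$, and $(\xi,p)=(\nabla\psi(\omega),\omega)$ otherwise. In both cases $p\in\partial\chi(\xi)$.

Let $v=(\xi,u)$ attain the minimum in the lift. Then $v$ maximizes $\langle p,\xi'\rangle-\ell(v')$ over $v'=(\xi',u')\in\mathcal F$. Hence there are outer normals $n_i$ to $Z_i$ at $L_iv$ such that, for all $v'$,

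$$\ell(v')-\ell(v)-\langle p,\xi'-\xi\rangle=\sum_{i=1}^r\langle n_i,L_iv-L_iv'\rangle. \tag{6.5}$$

Each summand is nonnegative when $v'\in\mathcal F$.

Feasibility of $v$, normality of the $n_i$ and identity (6.5) are Borel conditions on $(\omega,u,n_1,\dots,n_r)$. Together they imply that $u$ is optimal. A Borel relation with nonempty sections has a Lebesgue measurable selector, by the Jankov–von Neumann theorem. So we may choose $v(\omega)$ and $n_i(\omega)$ measurably.

Substitute $v'=v(\omega')$ in (6.5). Each summand becomes a nonnegative kernel of rank at most $m+1$. The left side is $\chi(\xi')-\chi(\xi)-\langle p,\xi'-\xi\rangle$. This equals $D_\psi(\omega,\omega')$ when $\chi=\psi$. When $\chi=\psi^*$, it equals $D_\psi(\omega',\omega)$ by the Fenchel–Young equality, and we exchange the two variables. ∎

For a kernel $S=\sum_l\alpha_l\otimes\beta_l$ with finitely many factors in $L^2(\gamma)$, define

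$$\pi_\pm(S)=\sum_l\langle\alpha_l,M_\pm\beta_l\rangle_\gamma .$$

By bilinearity, this does not depend on the representation. It is the signed coupling described in Section 3.2. Norms of kernels are taken in $L^2(\gamma\otimes\gamma)$.

**Lemma 6.5 (Nonnegative Kernels of Low Rank).** *Let $S\in L^2(\gamma\otimes\gamma)$ be nonnegative and of rank at most $k$. Then $\pi_\pm(S)$ is defined, and for every $\varepsilon\in(0,1]$,*

$$\pi_\pm(S)\ge-\big((3/\varepsilon)^{k/2}e^{-K/2}+\varepsilon\sqrt k\big)\|S\| .$$

*Proof.* Almost every section $S(\omega,\cdot)$ lies in a fixed subspace of $L^2(\gamma)$ of dimension at most $k$. Collect an orthonormal basis of this subspace in a vector $\beta$. Then $S(\omega,\omega')=\langle\alpha(\omega),\beta(\omega')\rangle$ with $\|\alpha\|=\|S\|$.

Let $\mathcal A$ be the set of unit vectors $a$ such that $\langle a,\beta\rangle\ge0$ almost everywhere. For almost every $\omega$, either $\alpha(\omega)=0$ or $\alpha(\omega)/|\alpha(\omega)|\in\mathcal A$. Choose an $\varepsilon$-net $\mathcal A_0\subseteq\mathcal A$ with at most $(3/\varepsilon)^k$ points. Then, almost everywhere,

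$$\langle\alpha,M_\pm\beta\rangle\ge-|\alpha|\Big[\Big(\sum_{a\in\mathcal A_0}\big(M_\pm\langle a,\beta\rangle\big)_-^2\Big)^{1/2}+\varepsilon\,|M_\pm\beta|\Big].$$

Integrate, and apply Cauchy–Schwarz, Proposition 6.3 and $\|M_\pm\beta\|\le\sqrt k$. ∎

**Proof of Theorem 3.4.** Put

$$g=\nabla\psi,\qquad\varepsilon=\frac1{rd^2},\qquad K=\lceil(m+3)\log(3/\varepsilon)\rceil,\qquad h=400\,\eta K^{3/2}.$$

Since $K\le Cm\log(rd)$ and $\|\nabla q\|=\sqrt d$, it suffices to prove

$$|\langle g,\nabla q\rangle_\gamma|\le C\sqrt{hd}\,\|g\|. \tag{6.6}$$

For $h>1$ this is Cauchy–Schwarz, so assume $h\le1$. From $\eta\ge n^{-1/2}$ we get $h\sqrt d\ge1$ and $m+1\le K\le d$. By the Gaussian Poincaré inequality, we may subtract a constant from $\psi$ so that $\|\psi\|\le\|g\|$.

*A lower bound on $\pi_\pm$.* Let $S(\omega,\omega')=\mathbf 1_B(\omega)D_\psi(\omega,\omega')$. Then

$$\|S\|\le2\|\psi\|+(1+\sqrt{2d})\|g\|\le4\sqrt d\,\|g\|.$$

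By Lemma 6.4, $S$ is a sum of $r$ nonnegative kernels $S_i$ of rank at most $m+1$. Nonnegativity gives $\sum_iS_i^2\le S^2$, and so $\sum_i\|S_i\|\le\sqrt r\,\|S\|$. Our choice of $K$ ensures $(3/\varepsilon)^{(m+1)/2}e^{-K/2}\le\varepsilon$. Lemma 6.5 therefore yields

$$\pi_\pm(S)\ge-2\varepsilon\sqrt{dr}\,\|S\|\ge-8\|g\|. \tag{6.7}$$

*The value of $\pi_\pm$.* Expanding $D_\psi$ and using $M_\pm1=1$ gives

$$\pi_\pm(S)=\langle\mathbf 1_B,M_\pm\psi-\psi\rangle_\gamma+\langle\mathbf 1_Bg,\ \omega-M_\pm\omega\rangle_\gamma .$$

The first term is at most $2\|g\|$. By (6.2),

$$M_\pm\omega=\big(e^{-2h}x,\ e^{-2h}y,\ e^{-4h}(z\cos\sqrt h\pm w\sin\sqrt h)\big).$$

Thus $\omega-M_\pm\omega=v\mp a\,(0,0,w)$, where $|v|\le5h|\omega|$ and $a=e^{-4h}\sin\sqrt h\ge c\sqrt h$. Applying (6.7) with both signs, we find

$$a\,|\langle\mathbf 1_B\nabla_z\psi,w\rangle_\gamma|\le(10+5h\sqrt d)\|g\|\le15\,h\sqrt d\,\|g\|.$$

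*Conclusion.* Assumption 3.1(1) gives $|w|\le|x||y|$. Hölder's inequality then shows $\|\mathbf 1_{B^c}w\|\le Cd\,e^{-d/32}\le C$. Since $\sqrt{hd}\ge1$, we conclude that

$$|\langle\nabla_z\psi,w\rangle_\gamma|\le C\sqrt{hd}\,\|g\|.$$

Finally, integration by parts gives $\langle\nabla_z\psi,w\rangle_\gamma=\langle\psi,q\rangle_\gamma$ and $\langle g,\nabla q\rangle_\gamma=3\langle\psi,q\rangle_\gamma$. This proves (6.6). ∎

### 6.4. The Hard Transport Problem

For a multilinear map, $\|\cdot\|_{\rm op}$ denotes the supremum of its norm over tuples of unit vectors.

**Proof of Proposition 3.2.** *The tensor.* If $n<16$, any orthonormal slices will do, since then $\|\Theta\|_{\rm op}\le1\le20/\sqrt n$. For $n\ge16$, let $\Gamma$ be an $n\times n^2$ matrix of independent standard Gaussians, viewed also as a tensor.

The smallest singular value of $\Gamma$ is at least $n-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$ [23, Theorem II.13]. Taking $t=n/4$, it is at least $n/2$ with probability at least $1-e^{-8}$.

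The unit sphere of $\mathbb R^n$ has a $\frac16$-net of at most $13^n$ points. The norm of the tensor is at most twice its maximum over triples from this net. It is therefore at most $10\sqrt n$, except with probability $2\cdot13^{3n}e^{-25n/2}<\frac12$.

On the intersection of these two events, $\Theta=(\Gamma\Gamma^\top)^{-1/2}\Gamma$ has orthonormal rows and satisfies $\|\Theta\|_{\rm op}\le20/\sqrt n$ as a tensor.

*The potential.* Write $\varphi=\frac12|\omega|^2+\delta F$ and $B'=\{|\omega|^2\le3d\}$. On $B'$, for $0\le k\le4$,

$$\|\nabla^kq\|_{\rm op}\le Cd^{1-k/2},\qquad\|\nabla^k[\rho(|\omega|^2/d)]\|_{\rm op}\le Cd^{-k/2}.$$

By Leibniz's rule, $\|\nabla^kF\|_{\rm op}\le Cd^{1-k/2}$ everywhere. In particular, $\|\nabla^2\varphi-I\|_{\rm op}\le C\delta$. For small $\delta_0$, the map $T$ is a smooth diffeomorphism. It equals the identity outside $B'$, and hence maps $B'$ onto itself.

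*The target.* Let $H=T^{-1}$ and $J=\nabla H=(\nabla^2\varphi\circ H)^{-1}$. Differentiating this identity twice gives, for every unit vector $e$,

$$\|J-I\|_{\rm op}\le C\delta,\qquad\|\partial_eJ\|_{\rm op}\le C\delta/\sqrt d,\qquad\|\partial_e^2J\|_{\rm op}\le C\delta/d.$$

By change of variables, $W=\frac12|H|^2-\log\det J+\text{const}$. Therefore

$$\partial_e^2W=|Je|^2+\langle H,(\partial_eJ)e\rangle-\operatorname{tr}(J^{-1}\partial_e^2J)+\operatorname{tr}\big((J^{-1}\partial_eJ)^2\big).$$

The first term is $1+O(\delta)$. The second vanishes outside $B'$ and is $O(\delta)$ on $B'$, where $|H|\le\sqrt{3d}$. Each trace is at most $d$ times an operator norm, and is therefore $O(\delta)$. This proves (1).

*The distance.* The field $\nabla F-\nabla q$ vanishes on $B$. Its $L^4(\gamma)$ norm is at most $C\sqrt d$, because $|\nabla F|\le C\sqrt d$ and $|\nabla q|\le C|\omega|^2/\sqrt d$. Hölder's inequality and $\gamma(B^c)\le e^{-d/8}$ give (2). ∎

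**Proof of Theorem 3.3.** If $\nabla\psi\notin L^2(\gamma)$, both left sides are infinite. Assume otherwise, and put $\Delta=\|\nabla\psi-T\|$.

*The map.* Inequality (3.2) is immediate if $\Delta\ge\mathcal W_2(\gamma,\nu)$. In the remaining case, $\|\nabla\psi\|\le C\sqrt d$. Note that $\langle\mathrm{id},\nabla q\rangle_\gamma=3\,\mathbb Eq=0$ and $e^{-d/32}\le C\theta$. Proposition 3.2(2) and Theorem 3.4 give

$$\Delta\sqrt d\ \ge\ \langle T-\nabla\psi,\nabla q\rangle_\gamma\ \ge\ \delta d-C\theta d.$$

Since $\mathcal W_2(\gamma,\nu)\le\delta\sqrt d\,(1+C\theta)$, this proves (3.2).

*The distribution.* Let $\alpha=1-C\delta$ and $\beta=1+C\delta$ be the bounds on $\nabla^2\varphi$, and put

$$\mathcal E(\omega,p)=\varphi(\omega)+\varphi^*(p)-\langle\omega,p\rangle=D_{\varphi^*}(T(\omega),p).$$

The eigenvalues of $\nabla^2\varphi^*$ lie in $[1/\beta,1/\alpha]$, so

$$\frac{|p-T(\omega)|^2}{2\beta}\le\mathcal E(\omega,p)\le\frac{|p-T(\omega)|^2}{2\alpha}.$$

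Let $X\sim\gamma$ and $Y=\nabla\psi(X)$. By gluing, choose $X'\sim\gamma$ such that $(Y,T(X'))$ is an optimal coupling of $(\nabla\psi)_\#\gamma$ and $\nu$. Convexity gives $\mathbb E\langle Y,X'-X\rangle\le\mathbb E[\psi(X')-\psi(X)]=0$. Hence

$$\frac{\Delta^2}{2\beta}\le\mathbb E\,\mathcal E(X,Y)\le\mathbb E\,\mathcal E(X',Y)\le\frac{\mathcal W_2((\nabla\psi)_\#\gamma,\nu)^2}{2\alpha}.$$

Together with (3.2) and $\sqrt{\alpha/\beta}\ge1-C\delta$, this proves (3.3). ∎
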